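# Decentralized Control for Discrete-time Mean-Field Populations over Delayed Networks: A Growth Threshold for an Unstable Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies long-run average linear quadratic (LQ) control of $N$ mean-field coupled agents with Gaussian multiplicative noise and nondegenerate Gaussian additive noise. Agent $k$ receives the data of agent $l$ after $d(k,l)$ steps. The delay matrix need only satisfy the triangle inequality, so the information is in general not partially nested. We assume positive definite weights and a stabilizable mean-field limit. We treat the case in which the optimal mean-field feedback leaves the population average unstable, with spectral radius $\rho>1$.

First, every decentralized strategy, linear or not, exceeds the centralized cost per agent by at least $1/\chi$, where $\chi=N^{-1}\sum_{k,l}\rho^{-2d(k,l)}$, up to logarithmic factors and an error $1/N$. For nested delays this bound is attained up to logarithmic factors.

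Second, networks whose balls of radius $j$ hold about $b^j$ agents have a threshold at $b=\rho^2$. Below it the optimal excess cost has order $1/\log N$. If the dominant eigenvalues are semisimple, it has order $1/\log^3N$ at the threshold and is polynomially small above it. In the latter case its exact order is $N^{-1+2\log\rho/\log b}$ when the diameter is $\log_bN+O(1)$.

## 1. Introduction

Mean-field systems, whose dynamics contain the expectations of the state and the input, describe the limit of a large population of interacting agents. Their LQ theory is well developed; see [1] for continuous time and [2] for discrete-time control and stabilization.

For a finite population, sharing the average without delay achieves the centralized optimum [3]. Without sharing, the mean-field feedback is asymptotically optimal in several settings [4, 5], and it loses $O(1/N)$ per agent on a finite horizon [6]. On an infinite horizon this feedback needs a further assumption: it must leave the population average stable. Wang and Zhang [7] show in continuous time that the assumption is necessary for their control law. When it fails, the agents have to stabilize the average together, and it matters how fast information spreads among them.

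Controllers with different information are hard to design, as Witsenhausen's counterexample shows [8]. The tractable classes are the partially nested and quadratically invariant ones [9, 10]. In these, information travels at least as fast as physical influence, and Lamperski and Lessard [11] solve the state-feedback problem on any such delayed network. Outside these classes even the best linear controller is generally unknown [12]. Lower bounds valid for nonlinear strategies have been obtained for special problems such as Witsenhausen's [13].

Recently, Qi, Liu, Zhang and Lv [14] studied a mean-field system with $h+1$ controllers, the $i$-th of which sees the noise with delay $i$. Their horizon is finite, their information sets are nested, and the mean is an expectation that can be computed offline. They name the infinite horizon as the next problem.

We take up the infinite horizon in the finite population that such a model represents, with persistent noise and arbitrary delays. Two difficulties arise. 1) The mean is random, and it couples all agents at once while messages move slowly, so agents can signal through the plant. 2) The information sets overlap without being nested, so an orthogonal decomposition like that of [14] is not available.

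Under the assumptions of Section 2, the contributions are:

1) A lower bound on the cost of every measurable strategy, for every delay matrix, in terms of one number $\chi$ (Theorem 1). It is tight up to logarithmic factors for the population version of the delay pattern in [14]. It also decides which vertex-transitive networks allow a polynomially small loss.

2) A threshold $b=\rho^2$ for networks of growth rate $b$ (Theorem 2). For semisimple dominant eigenvalues it gives the exact order of the least loss attainable with $b\ge2$ links per agent, including the order $1/\log^3N$ at the threshold (Corollary 1).

The threshold has the form of the Kesten–Stigum bound for broadcasting on trees [15], although that theory is not used. Conditions that compare instability with connectivity are known for linear consensus protocols [16]. Our periodic strategy builds on the act-and-wait idea [17]. Our lower bound uses Shearer's inequality [18] in the manner of [19], together with a truncation like Catoni's [20].

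Section 2 formulates the problem and Section 3 constructs the strategies. Section 4 develops the lower bound and states the main results. Section 5 gives an example and Section 6 concludes. The two theorems are proved in the Appendix.

**Notations:** Both $\bar f$ and $\langle f^k\rangle$ denote the average $N^{-1}\sum_kf^k$ of agent variables. We write $|x|_P^2=x^TPx$, and $\|\cdot\|_2$ is the $L^2$ norm of a random vector. $D(\cdot\|\cdot)$ is relative entropy. The positive constants $c,C$ may change from line to line. They depend only on the system and cost matrices, and on $b,M$ where these occur. They never depend on $N$, the delays or the strategy. We write $f\asymp g$ for $cg\le f\le Cg$. All statements are for $N\ge N_0$, where $N_0$ has the same dependence as the constants.

## 2. Problem Formulation

For $k=1,\dots,N$, consider

$$
\begin{aligned}
x^k(\tau+1)&=\mathcal Ax^k(\tau)+\bar{\mathcal A}\bar x(\tau)+\mathcal Bv^k(\tau)+\bar{\mathcal B}\bar v(\tau)+z^k(\tau)\omega^k(\tau)+w^k(\tau),\\
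z^k&=\mathcal Cx^k+\bar{\mathcal C}\bar x+\mathcal Dv^k+\bar{\mathcal D}\bar v .
\end{aligned}\tag{1}
$$

Here $x^k\in\mathbb R^n$, $v^k\in\mathbb R^m$ and $x^k(0)=0$. The noises $\omega^k(\tau)\sim\mathcal N(0,1)$ and $w^k(\tau)\sim\mathcal N(0,I_n)$ are all independent. Any nonsingular covariance of $w^k$ reduces to $I_n$ by a change of coordinates.

**Assumption 1.** The delays $d(k,l)\in\{0,1,\dots,\infty\}$ satisfy $d(k,k)=0$ and $d(k,l)\le d(k,i)+d(i,l)$. The input $v^k(\tau)$ is measurable with respect to
$$\mathcal F_k(\tau)=\sigma\{x^l(s+1),\,\omega^l(s):\ 1\le l\le N,\ 0\le s<\tau-d(k,l)\}.$$

**Remark 1.** On a directed communication graph with one step of delay per link, $d(k,l)$ is the distance from $l$ to $k$. The population version of [14] is the *nested pattern*. There the agents form classes $0,\dots,h$, and $d(k,l)=i$ for $k$ in class $i$ and all $l\ne k$. The number $h$ and the class sizes $N_i$ may depend on $N$.

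The *in-ball* of radius $j$ at $k$ is $\{l:d(k,l)\le j\}$. The *out-ball* of radius $j$ at $l$ is $\{k:d(k,l)\le j\}$. Both kinds have the average size
$$V(j)=N^{-1}\,\#\{(k,l):d(k,l)\le j\}.$$

The cost per agent is
$$
J_N(v)=\limsup_{\Gamma\to\infty}\frac1\Gamma\sum_{\tau<\Gamma}\mathbb E\Big[\big\langle|x^k|_Q^2+|v^k|_{\mathcal R}^2\big\rangle+\bar x^T\bar Q\bar x+\bar v^T\bar{\mathcal R}\bar v\Big](\tau).\tag{2}
$$

**Assumption 2.** The matrices $Q$, $Q+\bar Q$, $\mathcal R$ and $\mathcal R+\bar{\mathcal R}$ are positive definite. The mean-field system obtained from (1) by replacing averages with expectations and deleting $w^k$ is mean-square stabilizable.

With such weights, [2, Theorem 4] states that stabilizability is equivalent to the existence of positive definite solutions of two coupled algebraic Riccati equations. In completed-square form, there are $P,\bar P,\Upsilon,\bar\Upsilon>0$ and gains $K,\bar K$ such that for all $x,v$,
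$$|x|_Q^2+|v|_{\mathcal R}^2+|\mathcal Ax+\mathcal Bv|_P^2+|\mathcal Cx+\mathcal Dv|_P^2=|x|_P^2+|v-Kx|_\Upsilon^2,\tag{3}$$
$$
\begin{aligned}
|x|_{Q+\bar Q}^2+|v|_{\mathcal R+\bar{\mathcal R}}^2&+|(\mathcal A+\bar{\mathcal A})x+(\mathcal B+\bar{\mathcal B})v|_{\bar P}^2\\
&+|(\mathcal C+\bar{\mathcal C})x+(\mathcal D+\bar{\mathcal D})v|_P^2=|x|_{\bar P}^2+|v-\bar Kx|_{\bar\Upsilon}^2 .
\end{aligned}\tag{4}
$$

The optimal mean-field feedback is $v=K(x-\mathbb Ex)+\bar K\mathbb Ex$. If every agent uses it, the deviation of $\bar x$ from its expectation evolves with the matrix
$$F=\mathcal A+\bar{\mathcal A}+(\mathcal B+\bar{\mathcal B})K.$$

**Assumption 3.** The spectral radius $\rho$ of $F$ satisfies $\rho>1$.

Let $r$ be the size of the largest Jordan block of $F$ among eigenvalues of modulus $\rho$. Thus $r=1$ whenever $F$ is diagonalizable, and in general
$$\Lambda_T:=\max_{0\le t\le T}\rho^{-t}\|F^t\|\le C(1+T)^{r-1}.$$

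**Problem 1.** Let $J_N^*(d)$ be the infimum of (2) over all strategies allowed by Assumption 1. Find the order of the loss
$$\Delta_N(d)=J_N^*(d)-J_N^*(0)$$
relative to centralized control.

**Remark 2.** The strategies may be nonlinear, time-varying and different for different agents. Under Assumption 3 the mean-field feedback itself has infinite cost for every $N$. Assumptions 1–3 are in force from now on.

## 3. Existence of Near-Optimal Decentralized Control Strategies

Put $u^k=v^k-Kx^k$, $\xi^k=z^k\omega^k+w^k$ and $G=\mathcal B+\bar{\mathcal B}$. Then
$$\bar x(\tau+1)=F\bar x(\tau)+G\bar u(\tau)+\bar\xi(\tau).\tag{5}$$
The population acts on each agent through the signal
$$\zeta=(\zeta_1,\zeta_2)=(\bar{\mathcal A}\bar x+\bar{\mathcal B}\bar v,\ \bar{\mathcal C}\bar x+\bar{\mathcal D}\bar v)=:H_1\bar x+H_2\bar u .$$

By (3) and (4), the matrices $\mathcal A_K=\mathcal A+\mathcal BK$ and $\bar F=F+G(\bar K-K)$ have spectral radius less than 1. The upper block of $H_1$ is $F-\mathcal A_K$. Hence $(F,G)$ is stabilizable and $(H_1,F)$ is detectable.

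The *record* of agent $k$ at time $\tau$ is $Y^k(\tau)=(\omega^k(\tau),y^k(\tau))$, where
$$y^k(\tau)=x^k(\tau+1)-\mathcal Ax^k-\mathcal Bv^k-(\mathcal Cx^k+\mathcal Dv^k)\omega^k=\zeta_1+\zeta_2\omega^k+w^k$$
and the unmarked variables are taken at time $\tau$. Let $p_\zeta$ be the law of $(\omega,\zeta_1+\zeta_2\omega+w)$ for a fixed $\zeta$.

**Lemma 1.** We have $\mathcal F_k(\tau)=\sigma\{Y^l(s):0\le s<\tau-d(k,l)\}$. Given all records before $\tau$, the records at time $\tau$ are independent with law $p_{\zeta(\tau)}$.

*Proof.* We use induction on $\tau$. Let $s<\tau-d(k,l)$. By the triangle inequality and the induction hypothesis, both $\sigma$-algebras contain $\mathcal F_l(s)$. So both determine $x^l(s)$ and $v^l(s)$. Given these two variables, $(x^l(s+1),\omega^l(s))$ and $Y^l(s)$ determine each other. This proves the first claim. The second follows because $\zeta(\tau)$ is a function of the earlier records. ∎

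Define
$$e(\tau)=\mathbb E\big[|\bar x(\tau)|^2+\langle|u^k(\tau)|^2\rangle\big],\qquad q(\tau)=\mathbb E\langle|x^k(\tau)|^2+|v^k(\tau)|^2\rangle .$$
The $\xi^k(\tau)$ are conditionally independent and centered, so
$$\mathbb E|\bar\xi(\tau)|^2\le C(1+q(\tau))/N.\tag{6}$$

**Lemma 2.** (a) Every strategy has $J_N(v)\ge\operatorname{tr}P-C/N$. If $J_N(v)\le\operatorname{tr}P+\varepsilon$ with $1/N\le\varepsilon\le1$, then
$$\liminf_{\Gamma\to\infty}\frac1\Gamma\sum_{\tau<\Gamma}\big(e(\tau)/\varepsilon+q(\tau)\big)\le C .$$

(b) If $e(s)\le E$ for all $s\le\tau$, then $q(\tau)\le C(1+E)$. If this holds for every $\tau$, then
$$J_N(v)\le\operatorname{tr}P+C\limsup_{\Gamma\to\infty}\frac1\Gamma\sum_{\tau<\Gamma}e(\tau)+\frac{C(1+E)}N .$$

*Proof.* Let $j(\tau)$ be the expected stage cost, so that $j(\tau)\asymp q(\tau)$. Let $W=\mathbb E[\langle|x^k-\bar x|_P^2\rangle+|\bar x|_{\bar P}^2]$. Apply (3) to $(x^k-\bar x,v^k-\bar v)$ and (4) to $(\bar x,\bar v)$. This gives
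$$j(\tau)+W(\tau+1)-W(\tau)=\operatorname{tr}P+\mathcal E(\tau)+O\big((1+q(\tau))/N\big),\tag{7}$$
where
$$\mathcal E=\mathbb E\big[\langle|u^k-\bar u|_\Upsilon^2\rangle+|\bar u-(\bar K-K)\bar x|_{\bar\Upsilon}^2\big].$$
The error term in (7) equals $\mathbb E\,\bar\xi^T(\bar P-P)\bar\xi$, which is bounded by (6).

(a) We may assume $J_N(v)\le\operatorname{tr}P+1$. Then the time averages of $q$ are eventually at most $C$, so $W(\Gamma)\le C$ along some sequence $\Gamma\to\infty$. Sum (7) along this sequence. Since $\mathcal E\ge0$, we obtain the first claim. Under the hypothesis of the second claim, the averages of $\mathcal E$ along the sequence are eventually at most $C\varepsilon$.

Now write (5) as
$$\bar x(\tau+1)=\bar F\bar x+G\big(\bar u-(\bar K-K)\bar x\big)+\bar\xi .$$
Stability of $\bar F$ gives $\sum_{\tau<\Gamma}\mathbb E|\bar x|^2\le C\sum_{\tau<\Gamma}(\mathcal E+(1+q)/N)$. Since $e\le C(\mathcal E+\mathbb E|\bar x|^2)$, the second claim follows.

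(b) By (3), $|\mathcal A_Kx|_P^2+|(\mathcal C+\mathcal DK)x|_P^2\le(1-c)|x|_P^2$. Young's inequality then gives
$$\mathbb E\langle|x^k(\tau+1)|_P^2\rangle\le(1-c/2)\,\mathbb E\langle|x^k(\tau)|_P^2\rangle+C(1+e(\tau)),$$
which bounds $q$. Finally, sum (7) and use $W\ge0$, $W(0)=0$ and $\mathcal E\le Ce$. ∎

The first strategy is periodic and uses only balls of moderate radius.

**Lemma 3.** There is $c_1>0$ with the following property. Let $\ell\ge1$ and $g\ge0$ be integers with $R:=2\ell+2n+g\le c_1\log N$. Suppose that every in-ball and out-ball of radius $j\le R$ has at most $MV(j)$ elements. Then
$$J_N^*(d)-\operatorname{tr}P\le\frac{C\,\Sigma}{\ell^2\log N}+CN^{-1/4},\qquad \Sigma=\Lambda_R^2\max_{g\le j\le R}\frac{\rho^{2j}}{V(j)} .$$
In particular, $J_N^*(d)-\operatorname{tr}P\le C/\log N$ for every $d$.

*Proof.* Let $\Pi$ be the spectral projection of $F$ for the eigenvalues of modulus at least 1. By detectability and stabilizability there are matrices $\Psi_i,\Phi_i$, $0\le i<n$, with
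$$\sum_i\Psi_iH_1F^i=\Pi,\qquad \Pi\sum_iF^{n-1-i}G\Phi_i=-F^n\Pi .$$

Ignore the noise at first. For $0\le s<\ell$ and $0\le t-(\ell+n+g)<\ell$, consider the pulse
$$\bar u(t+i)=\Phi_iF^{t-s}\sum_{i'}\Psi_{i'}\zeta(s+i'),\qquad 0\le i<n .$$
All readings of $\zeta$ precede all actions. So the inner sum equals $\Pi F^s\bar x(0)$, and the pulse makes $\Pi\bar x(R)=0$. The average of these $\ell^2$ pulses does the same.

Write this average as $\bar u(t)=\sum_s\Theta(t,s)\zeta(s)$. It has at most $\ell+n$ reading times $s$ and at most $\ell+n$ acting times $t$. With $j=t-s-1$, its nonzero terms satisfy
$$g\le j\le R,\qquad\|\Theta(t,s)\|\le C\ell^{-2}\Lambda_R\rho^j .$$

To implement it, put $o^l=(y^l,\omega^ly^l)$, which has conditional mean $\zeta$. The errors $\tilde o^l(s)=o^l(s)-\zeta(s)$ are uncorrelated for distinct pairs $(l,s)$, and $\mathbb E|\tilde o^l(s)|^2\le C(1+\mathbb E|\zeta(s)|^2)$. Let agent $k$ apply
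$$u^k(t)=\sum_s\Theta(t,s)\frac1{V(j)}\sum_{l:\,d(k,l)\le j}o^l(s),\qquad j=t-s-1,\tag{8}$$
and repeat this rule with a period $T\ge R$. It is admissible by Lemma 1. Averaging (8) over $k$ gives $\sum_s\Theta(t,s)[\zeta(s)+\text{error}]$. Each sensing error is a combination of the $\tilde o^l(s)$ with coefficients at most $M/N$.

There is $C_0>1$, depending only on the model, with two properties. First, $C_0^R$ bounds $\Sigma$, $\sum_s\|\Theta(t,s)\|$ and the norm of the noise-free map $\bar x(0)\mapsto\bar x(R)$. Second, $C_0^T$ bounds the total gain within a period from the initial state, the $\bar\xi(s)$ and the sensing errors to $(\bar x,\bar u)$. Take the largest $T$ with $C_0^{2T}\le N^{1/8}$.

The noise-free map over one period has norm at most $\|F^{T-R}(I-\Pi)\|C_0^R$. This is at most $1/2$ if $c_1$ is small. Therefore $\|\bar x(\tau)\|_2+\|\bar u(\tau)\|_2$ is at most $CN^{1/8}$ times the largest $L^2$ norm of an earlier disturbance.

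We claim that $\|\bar x(\tau)\|_2+\|\bar u(\tau)\|_2\le N^{-1/4}$ for all $\tau$. Assume this before time $\tau$. Splitting $o^l=\zeta+\tilde o^l$ in (8) gives, for $t<\tau$,
$$e(t)\le CN^{-1/4}+C\sum_s\frac{\|\Theta(t,s)\|^2}{V(t-s-1)}\le CN^{-1/4}+C\ell^{-3}\Sigma\cdot\mathbf 1\{t\text{ is an acting time}\}.\tag{9}$$
In particular $e(t)\le CN^{1/8}$. By Lemma 2(b) and (6), $\|\bar\xi(t)\|_2\le CN^{-7/16}$. The sensing errors have norm at most $CN^{-1/2}$. At time $\tau$ we therefore get the bound $CN^{-5/16}\le N^{-1/4}$, which proves the claim.

Now average (9) over a period and apply Lemma 2(b). For the last assertion, let the agents discard all messages, so that $V\equiv1$, and take $\ell=1$, $g=0$. ∎

The second strategy is a predictor feedback, as in [14], applied by a group of agents with common data.

**Lemma 4.** Let $\mathcal I,\mathcal S$ be nonempty sets of agents with $d(k,l)\le j$ for all $k\in\mathcal I$ and $l\in\mathcal S$. Then
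$$J_N^*(d)-\operatorname{tr}P\le C\Lambda_j^2\,\frac{N\rho^{2j}}{|\mathcal I||\mathcal S|}.$$

*Proof.* By Lemma 3 we may assume that $\Lambda_j^2N\rho^{2j}/(|\mathcal I||\mathcal S|)$ is below a small constant. Let $y_{\mathcal S}$ be the average of $y^l$ over $\mathcal S$. With zero initial values, define
$$
\begin{aligned}
\hat x(\tau+1)&=\mathcal A_K\hat x(\tau)+\mathcal B\bar u(\tau)+y_{\mathcal S}(\tau),\\
\iota(\tau)&=\hat x(\tau+1)-F\hat x(\tau)-G\bar u(\tau),\\
\check x(\tau+1)&=\bar F\check x(\tau)+F^j\iota(\tau-j),
\end{aligned}
$$
where $\iota=0$ at negative times. Let $u^k=(N/|\mathcal I|)(\bar K-K)\check x$ for $k\in\mathcal I$, and $u^k=0$ otherwise. Then $\bar u=(\bar K-K)\check x$. So $\check x(\tau)$ depends only on $y_{\mathcal S}(s)$ for $s<\tau-j$, and the strategy is admissible.

Substitution gives
$$
\begin{aligned}
(\bar x-\hat x)(\tau+1)&=\mathcal A_K(\bar x-\hat x)(\tau)+\bar\xi(\tau)-(y_{\mathcal S}-\zeta_1)(\tau),\\
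\iota&=y_{\mathcal S}-\zeta_1+(F-\mathcal A_K)(\bar x-\hat x),\\
\hat x(\tau)&=\check x(\tau)+\sum_{i<j}F^i\iota(\tau-1-i).
\end{aligned}
$$
Suppose $e\le1$ before time $\tau$. Then the earlier values of $\bar\xi$ and $y_{\mathcal S}-\zeta_1$ have $L^2$ norm at most $C|\mathcal S|^{-1/2}$. Stability of $\mathcal A_K$ gives the same bound for $\bar x-\hat x$ and $\iota$. Stability of $\bar F$ then gives
$$\|\check x(\tau)\|_2+\|\bar x(\tau)\|_2\le C\Lambda_j\rho^j|\mathcal S|^{-1/2}.$$
Hence $e(\tau)\le C\Lambda_j^2N\rho^{2j}/(|\mathcal I||\mathcal S|)\le1$. Induction and Lemma 2(b) finish the proof. ∎

**Remark 3.** Lemma 2(a) and Lemma 4 with $j=0$ give $|J_N^*(0)-\operatorname{tr}P|\le C/N$. So the bounds of Lemmas 3 and 4 also hold for $\Delta_N(d)$. Conversely, some strategy satisfies
$$J_N(v)\le\operatorname{tr}P+\varepsilon,\qquad\varepsilon=C\big(\Delta_N(d)+1/N\big)\in[1/N,1].\tag{10}$$
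It remains to bound such an $\varepsilon$ from below.

## 4. Optimal Decentralized Cost

### 4.1 Relative Entropy Approach

Fix a strategy with $J_N(v)\le\operatorname{tr}P+\varepsilon$, where $1/N\le\varepsilon\le1$. Fix also $T\ge1$ and at most three probability vectors $\alpha$ on $\{0,\dots,T\}$. Average Lemma 2(a) over starting times and over the earlier records. This yields a starting time and a value of the earlier records such that, for each of the vectors,
$$\sum_{t\le T}\alpha_t\big(e(t)/\varepsilon+q(t)\big)\le C.\tag{11}$$

In (11) and below, time is counted from the starting time. The law $\mathbb P$ and the quantities $e,q$ are conditional on the earlier records. We call this a *window*. One of the vectors will always be $\alpha_t\propto(1+t)^{-2}$, so that
$$q(t)\le C(1+t)^2,\qquad e(t)\le C(1+t)^2\varepsilon .\tag{12}$$

Besides the chain rule and convexity of relative entropy, we use three facts.

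1) The Donsker–Varadhan inequality: $\mathbb E_\pi f\le D(\pi\|p)+\log\mathbb E_pe^f$.

2) Shearer's inequality: if $p$ is a product law and each coordinate lies in at most $\mu$ of the sets $S_k$, then $\sum_kD(\pi_{S_k}\|p_{S_k})\le\mu D(\pi\|p)$. This follows by summing $D(\pi_S\|p_S)\le\sum_{i\in S}\mathbb E_\pi D(\pi_{i|1,\dots,i-1}\|p_i)$.

3) Let $p'$ arise from a product law $p$ by changing $i$ factors from $p_\zeta$ to $p_{\zeta'}$, where $|\zeta-\zeta'|\le\beta\le1/2$. Then
$$D(\pi\|p')\le2D(\pi\|p)+3i\beta^2.\tag{13}$$

To prove (13), apply 1) to $f=\log(p/p')$ and use
$$\int p_\zeta^2/p_{\zeta'}\le\mathbb E\,e^{(1+\omega^2)\beta^2}=e^{\beta^2}(1-2\beta^2)^{-1/2}\le e^{3\beta^2}.$$

A record known to very many agents acts as common randomness and needs separate treatment. We therefore allow a deterministic set of records in the window to be declared *heavy*, and we call the others *light*. We use the following notation.

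- $h_s$ is the number of heavy records at time $s$.
- $\mathcal H_t$ is the collection of heavy records before time $t$.
- $\mu_t$ is an upper bound on the number of agents who know any one light record of the window at time $t$.

A *reference signal* is a sequence $\zeta^\circ(s)$ of functions of $\mathcal H_s$. It defines two auxiliary laws of the records before time $t$. Under $\mathbb P'$, the records at time $s$ are independent given the past, with law $p_{\zeta^\circ(s)}$ if heavy and $p_{\zeta(s)}$ if light. Under $\mathbb P^\circ$, they are independent given the past and all have law $p_{\zeta^\circ(s)}$.

Under both laws the heavy records evolve autonomously. Conditioning on $\mathcal H_t$ therefore leaves the transition laws of the light records unchanged. In particular $\mathbb P^\circ(\cdot|\mathcal H_t)$ is a product law.

Let $\psi$ be the projection of $\mathbb R$ onto $[-1/2,1/2]$.

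**Lemma 5.** Let $f^k$ be a fixed coordinate of $u^k(t)$. For $a>0$ put
$$f^\circ=a^{-1}\big\langle\mathbb E^\circ[\psi(af^k)\,|\,\mathcal H_t]\big\rangle .$$
Let $\Omega$ be an event of positive probability, determined by the records before $t$. Suppose that $|\zeta(s)-\zeta^\circ(s)|\le\beta_s\le1/2$ on $\Omega$ for all $s<t$, with deterministic $\beta_s$. Then $\mathbb Q=\mathbb P(\cdot|\Omega)$ satisfies
$$D(\mathbb Q\|\mathbb P')\le D_0:=2\log\frac1{\mathbb P(\Omega)}+3\sum_{s<t}h_s\beta_s^2,\tag{14}$$
$$|\mathbb E_{\mathbb Q}(\bar f-f^\circ)|\le2a\,\mathbb E_{\mathbb Q}\langle|f^k|^2\rangle+\frac1a\Big[3\sum_{s<t}V(t-s)\beta_s^2+\frac{2\mu_tD_0}N\Big].\tag{15}$$

*Proof.* We have $D(\mathbb Q\|\mathbb P)=\log(1/\mathbb P(\Omega))$. The chain rule in time, with (13) applied at each step, gives (14).

Let $S_k$ be the set of light records that agent $k$ knows at time $t$, and let $S_{k,s}$ be those of time $s$. Let $\mathcal G_s$ be generated by $\mathcal H_t$ and all light records before $s$. Both $\zeta(s)$ and $\zeta^\circ(s)$ are $\mathcal G_s$-measurable. The chain rule, convexity and (13) give
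$$
\begin{aligned}
D_k&:=\mathbb E_{\mathbb Q}D\big(\mathbb Q_{S_k|\mathcal H_t}\,\big\|\,\mathbb P^\circ_{S_k|\mathcal H_t}\big)\le\sum_{s<t}\mathbb E_{\mathbb Q}D\big(\mathbb Q_{S_{k,s}|\mathcal G_s}\,\big\|\,p_{\zeta^\circ(s)}^{\otimes}\big)\\
&\le\sum_{s<t}\Big[2\,\mathbb E_{\mathbb Q}D\big(\mathbb Q_{S_{k,s}|\mathcal G_s}\,\big\|\,p_{\zeta(s)}^{\otimes}\big)+3|S_{k,s}|\beta_s^2\Big].
\end{aligned}
$$

Sum over $k$ and apply Shearer's inequality at each time $s$. By the chain rule, the resulting divergences of all light records add up to $\mathbb E_{\mathbb Q}D(\mathbb Q(\cdot|\mathcal H_t)\|\mathbb P'(\cdot|\mathcal H_t))$. This is at most $D(\mathbb Q\|\mathbb P')$. Also $\sum_k|S_{k,s}|\le NV(t-s)$. Hence $\langle D_k\rangle$ is at most the bracket in (15).

For all real $x$ we have $e^{x-2x^2}\le1+\psi(x)$. For $|x|\le1/2$ this follows from $\log(1+x)\ge x-x^2$, and for other $x$ it is immediate. Put $m_k=\mathbb E^\circ[\psi(af^k)|\mathcal H_t]$. Since $\psi$ is odd,
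$$\mathbb E^\circ\big[e^{\pm(af^k-m_k)-2a^2|f^k|^2}\,\big|\,\mathcal H_t\big]\le(1\pm m_k)e^{\mp m_k}\le1 .$$
The variable $f^k$ depends only on $\mathcal H_t$ and $S_k$. So the Donsker–Varadhan inequality, applied conditionally on $\mathcal H_t$, yields
$$\pm\mathbb E_{\mathbb Q}(af^k-m_k)\le2a^2\,\mathbb E_{\mathbb Q}|f^k|^2+D_k .$$
Averaging over $k$ proves (15). ∎

**Remark 4.** By (15), a small individual effort produces only a small collective response to the mean. The signal from $j$ steps ago enters with the weight $V(j)$. No regularity of the strategy is used.

The next lemma shows that such a weak response cannot remove the initial fluctuation of the mean.

**Lemma 6.** There are constants $B\ge1$ and $\eta,c_0,p_0\in(0,1/2)$, depending only on the model, with the following property. In a window satisfying (12), take $\Lambda\ge\Lambda_T$ and put
$$\beta_t=\frac{B\Lambda\rho^t}{\sqrt N},\qquad\gamma_t^2=\Lambda^2\sum_{j=0}^tV(j)\rho^{-2j}+\mu_t\rho^{-2t}.$$
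Suppose that
$$\beta_T\le\tfrac12,\qquad\sum_{t<T}h_t\beta_t^2\le\eta .\tag{16}$$
If $\sum_{t<T}\gamma_t\sqrt{e(t)}\le\eta$, then
$$\mathbb P\big(|\bar x(T)-x|\ge c_0\rho^T/\sqrt N\big)\ge p_0\quad\text{for every }x\in\mathbb R^n.\tag{17}$$
Consequently, (16) alone implies
$$\varepsilon\ge c\min\Big\{\frac{\rho^{2T}}N,\ \Big(\sum_{t<T}\gamma_t\Big)^{-2}\Big\}.\tag{18}$$

*Proof.* In Steps 1–3 the constants $C$ do not depend on $B$ or $\eta$.

*Step 1: a reference trajectory.* Set $x^\circ(0)=\bar x(0)$ and $u^\circ(0)=\bar u(0)$. Both are deterministic in the window. Define recursively
$$\zeta^\circ(t)=H_1x^\circ(t)+H_2u^\circ(t),\qquad x^\circ(t+1)=Fx^\circ(t)+Gu^\circ(t).$$
For $t\ge1$, the coordinates of $u^\circ(t)$ are the variables $f^\circ$ of Lemma 5 with $a=B\gamma_t\rho^t/\sqrt{Ne(t)}$. Here $e(t)>0$ because of the additive noise. This defines a reference signal.

Put $\nu(t)=\bar u(t)-u^\circ(t)$ and
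$$\Omega_t=\{|\zeta(s)-\zeta^\circ(s)|\le\beta_s\text{ for all }s<t\}.$$
Apply (15) to each event $\Omega_t\cap\{\pm\nu_i(t)>0\}$, multiply by its probability, and use $p\log(1/p)\le1$. This gives
$$\mathbb E\big[|\nu(t)|\mathbf 1_{\Omega_t}\big]\le Cae(t)+\frac{CB^2\gamma_t^2\rho^{2t}}{aN}\le CB\gamma_t\sqrt{e(t)}\,\frac{\rho^t}{\sqrt N}.$$

*Step 2: the event $\Omega_T$ is likely.* Let
$$U=\sqrt N\sum_{t<T}\rho^{-t}|\nu(t)|\mathbf 1_{\Omega_t},\qquad\Xi=\sqrt N\sum_{t<T}\rho^{-t}|\bar\xi(t)| .$$
Step 1 gives $\mathbb EU\le CB\eta$. By (6) and (12), $\|\Xi\|_2\le C$. By (5),
$$\bar x(t)-x^\circ(t)=\sum_{s<t}F^{t-1-s}\big(G\nu(s)+\bar\xi(s)\big).\tag{19}$$
So for $t<T$ we have $|\zeta(t)-\zeta^\circ(t)|\le C_1\Lambda\rho^t(U+\Xi)/\sqrt N$ on $\Omega_t$, with a model constant $C_1$. By induction on $t$, $\Omega_T$ contains $\{U+\Xi\le B/C_1\}$. Hence $\mathbb P(\Omega_T^c)\le C(\eta+1/B)$.

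For small $\eta+1/B$, inequality (14) with $\Omega=\Omega_T$ and Pinsker's inequality now give
$$\|\mathbb P-\mathbb P'\|_{TV}\le C\sqrt{\eta+1/B}.\tag{20}$$

*Step 3: the initial noise survives.* Let $\varphi^*F=\lambda\varphi^*$ with $|\lambda|=\rho$ and $|\varphi|=1$. Choose the phase of $\varphi$ so that $|\operatorname{Re}\varphi|^2\ge1/2$. Put
$$S=\sqrt N\operatorname{Re}\sum_{t<T}\lambda^{-t}\varphi^*\bar\xi(t),\qquad S^\circ=\sqrt N\operatorname{Re}\big[\lambda^{1-T}\varphi^*(x-x^\circ(T))\big].$$

Let $\sigma$ be the sign of $\sum_l(\operatorname{Re}\varphi)^Tw^l(0)$, summed over the agents whose record at time 0 is light. By (16) there are at least $N/2$ of them. All other noise terms in $S$ are uncorrelated with $\sigma$. Therefore $\mathbb E[\sigma S]\ge\frac12\sqrt{2/\pi}>1/3$.

Let $[\cdot]_L$ denote projection onto $[-L,L]$. Since $|S|\le\Xi$, we can fix a model constant $L\ge1$ with $\mathbb E[\sigma[S]_L]\ge1/4$.

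The variable $S^\circ$ depends only on the heavy records. Under $\mathbb P'$, the sign $\sigma$ is centered and independent of them. So (20) gives $\mathbb E[\sigma[S^\circ]_L]\le CL\sqrt{\eta+1/B}$.

Let $\Omega^*$ be the event in (17). By (19), $|S-S^\circ|\le c_0\rho+CU$ on $\Omega_T\setminus\Omega^*$. Combining these estimates,
$$\tfrac14\le c_0\rho+CB\eta+CL\sqrt{\eta+1/B}+2L\,\mathbb P(\Omega^*).$$
Take $c_0=1/(16\rho)$. Choose $B$ large and then $\eta$ small, so that the two middle terms add up to at most $1/16$. This proves (17) with $p_0=1/(16L)$.

*Step 4: proof of (18).* Choose the window with the two further vectors $\alpha_t\propto\gamma_t\mathbf 1\{t<T\}$ and $\alpha_t=\mathbf 1\{t=T\}$. By (11) and Jensen's inequality,
$$\sum_{t<T}\gamma_t\sqrt{e(t)}\le C\sqrt\varepsilon\sum_{t<T}\gamma_t,\qquad e(T)\le C\varepsilon .$$
If the first bound exceeds $\eta$, then $\varepsilon\ge c(\sum_t\gamma_t)^{-2}$. Otherwise (17) with $x=0$ gives $C\varepsilon\ge p_0c_0^2\rho^{2T}/N$. ∎

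### 4.2 The Growth Threshold

Define
$$\chi(d)=\frac1N\sum_{k,l}\rho^{-2d(k,l)}=(1-\rho^{-2})\sum_{j\ge0}V(j)\rho^{-2j}.$$
This number lies between $1$ and $N$.

**Theorem 1.** Under Assumptions 1–3, every delay matrix satisfies
$$\Delta_N(d)+\frac1N\ge\frac c{\chi(d)\,(\log N)^{2r+1}}.\tag{21}$$
Moreover:

(a) For every nested pattern, $\chi(d)\asymp1+\sum_iN_i\rho^{-2i}$ and $\Delta_N(d)\le C(\log N)^{2r-1}/\chi(d)$.

(b) Let $d_N$ be the distances in a sequence of vertex-transitive directed graphs. Then $\Delta_N(d_N)\le N^{-\delta}$ for some $\delta>0$ and all large $N$ if and only if $\chi(d_N)\ge N^{\delta'}$ for some $\delta'>0$ and all large $N$.

For $b\ge1$ and $M\ge1$, consider the growth conditions

- **(G1)** every in-ball and out-ball of radius $j$ has at most $Mb^j$ elements, for all $j\ge0$;
- **(G2)** $V(j)\ge b^j/M$ for $0\le j\le(\log N)/M$.

**Theorem 2.** Suppose that Assumptions 1–3 and (G1) hold.

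(i) If $b<\rho^2$, then $\Delta_N(d)\asymp1/\log N$.

(ii) If $b=\rho^2$, $r=1$ and (G2) holds, then $\Delta_N(d)\asymp1/\log^3N$.

(iii) If $b>\rho^2$, $r=1$ and (G2) holds, then
$$cN^{-\theta}\le\Delta_N(d)\le N^{-c},\qquad\theta=1-\frac{2\log\rho}{\log b}.$$
If in addition all delays are at most $\log_bN+M$, then $\Delta_N(d)\asymp N^{-\theta}$.

None of the lower bounds requires (G2).

*Proof of Theorems 1 and 2.* See the Appendix. ∎

**Corollary 1.** Let Assumptions 2 and 3 hold with $r=1$, and let $b\ge2$ be an integer. Consider all communication graphs on $N$ agents with in-degrees and out-degrees at most $b$. The least loss over these graphs and over all strategies has the exact order
$$\frac1{\log N}\ \ \text{if }b<\rho^2,\qquad\frac1{\log^3N}\ \ \text{if }b=\rho^2,\qquad N^{-\theta}\ \ \text{if }b>\rho^2 .$$

*Proof.* Every such graph satisfies (G1) with $M=2$, so the lower bounds of Theorem 2 apply. The generalized de Bruijn graph has the links $l\to bl+i\pmod N$ for $0\le i<b$. Its degrees are at most $b$, and each agent reaches at least $\min(b^j,N)$ agents within $j$ steps. So it satisfies (G2) for a suitable $M$, and its diameter is at most $\lceil\log_bN\rceil$. ∎

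**Remark 5.** The location of the threshold has a simple explanation. After $j$ steps, a unit disturbance of one agent has moved the mean by about $\rho^j/N$ and has been reported to about $b^j$ agents. To cancel it, each of them must apply an input of size $\rho^j/b^j$. Their total cost is $(\rho^2/b)^j$, so waiting for the news to spread pays exactly when $b>\rho^2$. At the threshold, Lemma 3 gains one factor $\log N$ from spreading out the readings, one from spreading out the actions, and one from the length of the period.

**Remark 6.** Lattices of any fixed dimension fall under Theorem 2(i). For a common delay $h$ between all agents, Theorem 1 gives the loss $\min\{1,\rho^{2h}/N\}$, up to logarithmic factors and an error $1/N$. The critical delay is therefore $\log N/(2\log\rho)$.

## 5. Numerical Example

Consider the scalar system
$$x^k(\tau+1)=2\bar x(\tau)+v^k(\tau)+\tfrac12x^k(\tau)\omega^k(\tau)+w^k(\tau)$$
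with $Q=3/4$, $\mathcal R=1$ and $\bar Q=\bar{\mathcal R}=0$. Equations (3) and (4) give $P=1$, $K=0$ and $\bar P=2+\sqrt5$. Thus $F=\rho=2$ and $r=1$.

The centralized cost is $1+O(1/N)$, while the mean-field feedback has infinite cost. Corollary 1 gives the following orders for the best network with $b$ links per agent.

| $b$ | 2 or 3 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|
| Least loss | $1/\log N$ | $1/\log^3N$ | $N^{-0.138\ldots}$ | $N^{-1/3}$ | $N^{-1/2}$ |

Five links per agent are therefore necessary and sufficient for a polynomial rate.

For the nested pattern, Theorem 1 compares a few fast agents with many slow ones. Suppose $\lceil\sqrt N\rceil$ agents are informed at once and the others after $\lceil\log_2N\rceil$ steps. The loss is then $N^{-1/2}$ up to logarithmic factors. Informing every agent after $\lceil\frac14\log_2N\rceil$ steps gives the same loss, again up to logarithmic factors.

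## 6. Conclusion

We have studied the average cost of a mean-field population with an unstable mean and arbitrary information delays. A relative entropy inequality gives a lower bound that holds for all strategies and all delay matrices. Predictor and periodic strategies match it up to logarithmic factors for nested delays. On networks of exponential growth the loss changes order at $b=\rho^2$.

We do not know whether $1/\chi$ is the correct order, up to logarithmic factors, for every delay matrix. Networks with $\rho=1$ or without additive noise are not covered here.

## Appendix: Proofs of Theorems 1 and 2

Unless stated otherwise, $\varepsilon$ and the strategy are those of (10).

**Proof of Theorem 1.** Take $\Lambda=C(\log N)^{r-1}$, with $C$ so large that $\Lambda\ge\Lambda_t$ whenever $\rho^{2t}\le N$. Let $T$ be the largest integer with $\beta_T\le1/2$. Then $T\asymp\log N$ and $\rho^{2T}/N\ge c\Lambda^{-2}$.

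Put
$$\chi_l=\sum_k\rho^{-2d(k,l)},\qquad\chi_*=\chi B^2\Lambda^2T/\eta .$$
Declare $Y^l(s)$ heavy when $\chi_l>\chi_*\rho^{2s}$. The average of the $\chi_l$ is $\chi$, so $h_s\le N\chi/(\chi_*\rho^{2s})$. Hence $h_s\beta_s^2\le\eta/T$, and (16) holds.

At time $t$, a light record $Y^l(s)$ is known to at most $\chi_l\rho^{2(t-s)}\le\chi_*\rho^{2t}$ agents. So we may take $\mu_t=\chi_*\rho^{2t}$, which gives $\gamma_t^2\le C\Lambda^2T\chi$. By (18),
$$\varepsilon\ge\frac c{\Lambda^2T^3\chi},$$
and this is (21).

(a) Here $\chi=1+(1-1/N)\sum_iN_i\rho^{-2i}$. If $\chi\le3$, use the last assertion of Lemma 3. Otherwise, note that the classes with $\rho^{2i}>N$ contribute at most 1 to the sum. So some class with $\rho^{2i}\le N$ has $N_i\rho^{-2i}\ge c\chi/\log N$. Apply Lemma 4 with $\mathcal I$ equal to this class, $\mathcal S$ equal to the whole population, and $j=i$.

(b) Necessity follows from (21). For sufficiency, vertex-transitivity implies that every in-ball and out-ball of radius $j$ has exactly $V(j)$ elements. It also implies $V(i+j)\le V(i)V(j)$.

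Suppose $\chi\ge N^{\delta'}$. The terms with $\rho^{2j}>N$ contribute $O(1)$ to $\chi$. So for large $N$, some $j$ with $\rho^{2j}\le N$ has $V(j)\ge N^{\delta'/2}\rho^{2j}$. Fix an integer $i$, independent of $N$, so large that $g=\lceil j/i\rceil$ satisfies $g+2n+2\le c_1\log N$. Then
$$V(g)\ge V(j)^{1/i}\ge N^{\delta'/(2i)}\rho^{2g-2}.$$
Lemma 3 with $\ell=1$ now gives a polynomially small loss. ∎

**Proof of Theorem 2.**

*Upper bounds.* In (i), use the last assertion of Lemma 3. Under (G1) and (G2), the ball condition of Lemma 3 holds with $M^2$ in place of $M$, up to radius $(\log N)/M$. In (ii), take $g=0$ and $\ell=\lfloor c\log N\rfloor$ with $c$ small. Then $\Sigma\le C$, and the bound is $C/\log^3N$. In (iii), take $\ell=1$ and $g=\lfloor c\log N\rfloor$. Then $\Sigma\le C(\rho^2/b)^g$ is polynomially small. Under the additional delay bound, Lemma 4 with $\mathcal I=\mathcal S=\{1,\dots,N\}$ gives $CN^{-\theta}$.

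*Lower bounds in (ii) and (iii).* Declare no record heavy, and take $\mu_t=Mb^t$. Since $r=1$, we may take $\Lambda$ constant. Then
$$\gamma_t^2\le C\sum_{j\le t}(b/\rho^2)^j .$$

In (ii), let $T$ be the largest integer with $\beta_T\le1/2$. Then $\rho^{2T}/N\ge c$ and $\sum_{t<T}\gamma_t\le CT^{3/2}$. So (18) gives $\varepsilon\ge c/\log^3N$.

In (iii), let $T=\lfloor\log_bN\rfloor$. Then $\beta_T\to0$ and $\sum_{t<T}\gamma_t\le C(b/\rho^2)^{T/2}$. Both terms in (18) are at least $cN^{-\theta}$.

In both cases the term $1/N$ in (10) is negligible.

*Lower bound in (i).* We compare two independent runs of the same window. Suppose that $J_N(v)\le\operatorname{tr}P+\varepsilon$ with $\varepsilon=\varepsilon_0/\log N$. We derive a contradiction when the constant $\varepsilon_0$ is small.

Fix $\kappa\in(\sqrt b,\rho)$ larger than the modulus of every eigenvalue of $F$ that has modulus below $\rho$. Let $T$ and $T_0$ be the least integers with
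$$\kappa^T\ge\sqrt N,\qquad(\rho/\kappa)^{T_0}\ge\log^3N .$$
Thus $T\asymp\log N$ and $T_0=O(\log\log N)$. Choose a window for which (11) also holds with the uniform vector, so that $\sum_{t\le T}e(t)\le C\varepsilon_0$. Again no record is heavy, and $\mu_t=Mb^t$. Denote the differences of $\bar x,\bar u,\zeta,\bar\xi$ between the two runs by $\tilde x,\tilde u,\tilde\zeta,\tilde\xi$.

*Step 1: the runs separate.* Apply Lemma 6 with horizon $T_0$ and $\Lambda=\Lambda_{T_0}$. By (12), $\sum_{t<T_0}\gamma_t\sqrt{e(t)}$ is at most $\sqrt\varepsilon$ times a polynomial in $T_0$, so it tends to zero. Also $\beta_{T_0}\to0$. Conditioning on the second run, (17) gives
$$\mathbb P\big(|\tilde x(T_0)|\ge c_0\rho^{T_0}/\sqrt N\big)\ge p_0 .\tag{22}$$

*Step 2: the collective response is uniformly weak.* Let $\varepsilon_1\in(0,1/2)$ be a small constant. Call a run *quiet* if $|\bar x(t)|^2+\langle|u^k(t)|^2\rangle\le\varepsilon_1^2$ for all $t\le T$. A run fails to be quiet with probability at most $C\varepsilon_0/\varepsilon_1^2$. We take $\varepsilon_1$ so small that $|\zeta(t)|\le1/8$ in a quiet run.

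Consider the following choices:

- a time $1\le t<T$;
- a number $\delta$ of the form $2^i$, $i\in\mathbb Z$, with $\delta_t:=\kappa^tN^{-1/2}\log^2N\le\delta\le N$;
- a deterministic sequence $(\zeta^\circ(s))_{s<t}$ in a fixed minimal $1/N$-net of the unit ball of $\mathbb R^{2n}$.

There are at most $\exp(C\log^2N)$ choices. For each of them, put $\beta_s=\min\{2\delta\kappa^{s-t},1/2\}$ and
$$\Omega=\big\{\langle|u^k(t)|^2\rangle\le\varepsilon_1^2,\ \ |\zeta(s)-\zeta^\circ(s)|\le\beta_s\text{ for all }s<t\big\}.$$
Since $b<\kappa^2$, we have $3\sum_sV(t-s)\beta_s^2\le C_2\delta^2$ for a constant $C_2$.

Take $a=\delta/\varepsilon_1$. The corresponding $f^\circ$ is deterministic. Let $p$ be the probability of the *exceptional event*
$$\Omega\cap\{\pm(\bar f-f^\circ)>(C_2+3)\varepsilon_1\delta\}.$$
If $p>0$, inequality (15) for this event gives
$$(C_2+3)\varepsilon_1\delta\le2\varepsilon_1\delta+\frac{\varepsilon_1}\delta\Big[C_2\delta^2+\frac{4Mb^t}N\log\frac1p\Big].$$
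Hence $\log(1/p)\ge N\delta^2/(4Mb^t)\ge(\log^4N)/(4M)$. By a union bound over all choices, coordinates and signs, with probability $1-o(1)$ neither run lies in any exceptional event.

Suppose that this holds and that both runs are quiet. For a given $t$, let $\delta$ be the least power of 2 that is at least $\delta_t$ and at least $\max_{s<t}\kappa^{t-s}|\tilde\zeta(s)|$. Let $\zeta^\circ(s)$ be the net point nearest to the signal of the first run. Then both runs lie in the same event $\Omega$, so $|\tilde u(t)|\le C\varepsilon_1\delta$.

Write $\|f\|_\kappa=\max_{t<T}\kappa^{-t}|f(t)|$. Since $\tilde u(0)=0$, we have shown that
$$\|\tilde u\|_\kappa\le C\varepsilon_1\big(\|\tilde\zeta\|_\kappa+N^{-1/2}\log^2N\big),\tag{23}$$
with $C$ independent of $\varepsilon_1$.

*Step 3: quiet runs cannot have separated.* In quiet runs, $\tilde x(0)=0$ and $\kappa^{-T}|\tilde x(T)|\le N^{-1/2}$. Split the difference of the two equations (5) by the spectral subspaces of $F$. Solve the part with eigenvalues of modulus $\rho$ backward from $T$, and the rest forward from $0$. The number $\kappa$ strictly separates the two spectra, so both convolutions are bounded in $\|\cdot\|_\kappa$. Therefore
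$$\|\tilde x\|_\kappa\le C\big(\|\tilde u\|_\kappa+\|\tilde\xi\|_\kappa+N^{-1/2}\big).$$
Combine this with (23) and $\tilde\zeta=H_1\tilde x+H_2\tilde u$. For a small enough fixed $\varepsilon_1$ we obtain
$$\|\tilde x\|_\kappa\le C\big(\|\tilde\xi\|_\kappa+N^{-1/2}\log^2N\big).$$

By (6) and (12), $\mathbb E\|\tilde\xi\|_\kappa^2\le C/N$. So with probability at least $1-C\varepsilon_0/\varepsilon_1^2-o(1)$,
$$|\tilde x(T_0)|\le\frac{C\kappa^{T_0}\log^2N}{\sqrt N}\le\frac C{\log N}\cdot\frac{\rho^{T_0}}{\sqrt N}.$$
For small $\varepsilon_0$ and large $N$, this contradicts (22). Hence $J_N^*(d)\ge\operatorname{tr}P+\varepsilon_0/\log N$, and Remark 3 completes the proof. ∎
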